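# Tight Sample Complexity Bounds for Linear Constrained MDPs with a Reusable Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted linear constrained Markov decision processes (CMDPs) when a buffer of transitions is drawn from a generative model once, possibly adaptively, and is then reused for every linear reward and constraint. We determine the optimal buffer size up to logarithmic factors. Let $d$ be the feature dimension, $H$ the effective horizon, $\varepsilon$ the accuracy and $\zeta$ the Slater constant. Without constraints, $\tilde\Theta(d^2H^3/\varepsilon^2)$ samples serve all rewards at once. With even one constraint, and with small violations allowed, the rate becomes $\tilde\Theta(d^2H^{7/2}/\varepsilon^2)$. Constrained planning from reused data is therefore polynomially harder than unconstrained planning. With no violation allowed, the rate is $\tilde\Theta(d^2H^{7/2}/\varepsilon^2+d^2H^5/(\varepsilon^2\zeta^2))$ for one constraint and $\tilde\Theta(d^2H^{11/2}/(\varepsilon^2\zeta^2))$ for two or more. The bounds match whenever $\varepsilon\lesssim\sqrt H$ and $d\gtrsim\log H$. The upper bounds use a coreset made of distributions and a least-squares estimator whose weights depend on the observed next state.

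## 1 Introduction

Many applications of reinforcement learning ask an agent to maximize a reward while meeting requirements on safety or resources. Constrained Markov decision processes (Altman, 1999) model such problems. Rewards and requirements often change while the dynamics stay fixed, so it is natural to collect transitions once and reuse them.

For tabular problems, constraints are statistically free when small violations are tolerated. Vaswani et al. (2022) proved this with a generative model, and Liu, Li and Yang (2026) proved it for online learning. Requiring exact feasibility costs a further factor $H^2/\zeta^2$.

For a linear MDP with one known reward, the minimax rate is $\tilde\Theta(d^2H^3/\varepsilon^2)$. The lower bound is due to Weisz et al. (2022). Kitamura et al. (2023) match it for $\varepsilon\le 1/H$, using a coreset weighted by the variance of the optimal value function. Liu, Yang and Vaswani (2025) treat linear CMDPs. They fill a buffer without looking at the reward or the constraint, and then call an MDP solver and a policy evaluator on it repeatedly. Their bounds exceed the known lower bounds by a factor $H$. They point out that a variance-weighted coreset changes with the Lagrange multiplier, which prevents data reuse, and they leave the optimal dependence on $H$ open.

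Collecting data before the objective is known is the reward-free problem of Jin et al. (2020). In linear MDPs it is as easy as learning one reward, up to powers of $H$ (Wagenmaker et al., 2022). Miryoosefi and Jin (2022) reduce constrained learning to reward-free learning, but their reduction draws new trajectories after the task is revealed. We ask *how large one buffer must be to solve every linear CMDP on the same dynamics*. The table gives the answer, without logarithmic factors. Here $m$ is the number of constraints.

| Row | Setting | Upper bound of Liu et al. (2025), for one task with $m\le1$ | This paper: upper and lower bound, for all tasks |
|---|---|---|---|
| 1 | $m=0$ | $d^2H^4/\varepsilon^2$ | $d^2H^3/\varepsilon^2$ |
| 2 | relaxed, $m\ge1$ | $d^2H^4/\varepsilon^2$ | $d^2H^{7/2}/\varepsilon^2$ |
| 3 | strict, $m=1$ | $d^2H^6/(\varepsilon^2\zeta^2)$ | $d^2H^{7/2}/\varepsilon^2+d^2H^5/(\varepsilon^2\zeta^2)$ |
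| 4 | strict, $m\ge2$ | not treated | $d^2H^{11/2}/(\varepsilon^2\zeta^2)$ |

Our contributions are as follows.

**(1) A planning framework.** Section 3 reduces constrained planning to a solver and an evaluator. With one constraint, only the solver needs the extra accuracy that strict feasibility demands.

**(2) One coreset for all rewards.** Section 4.2 builds a single buffer on which every unconstrained problem is solved at the minimax rate for one known reward.

**(3) Optimal policy evaluation.** Section 4.3 evaluates a whole class of policies with horizon dependence $H^{7/2}$. Section 4.4 derives the upper bounds, none of which grows with $m$ beyond $m=2$. For $\zeta\le H^{3/4}$, row 3 is $\tilde O(d^2H^5/(\varepsilon^2\zeta^2))$, which closes the gap of Liu et al. (2025) under strict feasibility.

**(4) Matching lower bounds.** Section 4.5 shows that the fractional exponents are necessary. Under relaxed feasibility, no method that fills its buffer before seeing the task can attain the unconstrained rate. Under strict feasibility, two constraints are harder than one.

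## 2 Problem Formulation

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. No bound depends on their sizes. We write $x=(s,a)$, $H=1/(1-\gamma)$ and $Pf(x)=\sum_{s'}P(s'|x)f(s')$. Policies may be randomized and history dependent. A *mixture* draws one policy at the start and follows it. For a reward $r$ and an initial distribution $\rho$, let $V_r^\pi(\rho)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t)$.

**Assumption 1 (Linear MDP).** There is a known bounded feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ whose image spans $\mathbb R^d$, and an unknown vector $\mu$ of signed measures, such that $P(\cdot|x)=\langle\phi(x),\mu\rangle$.

Let $\mathcal L$ be the set of functions $\langle\phi,w\rangle$ with values in $[0,1]$. A *task* consists of $r,c_1,\dots,c_m\in\mathcal L$, thresholds $b_i$ and a distribution $\rho$. It defines the problem
$$\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V^\pi_{c_i}(\rho)\ge b_i\ \text{ for all } i.$$
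We consider feasible tasks and write $\pi^*$ for a solution. The Slater constant of a task is $\max_\pi\min_i(V^\pi_{c_i}(\rho)-b_i)$. An output $\bar\pi$ must satisfy $V_r^{\bar\pi}(\rho)\ge V_r^{\pi^*}(\rho)-\varepsilon$ and one of the following.

**Relaxed feasibility:** $V^{\bar\pi}_{c_i}(\rho)\ge b_i-\varepsilon$ for all $i$.

**Strict feasibility:** $V^{\bar\pi}_{c_i}(\rho)\ge b_i$ for all $i$. In this setting we consider tasks whose Slater constant is at least a given $\zeta\in(0,H]$.

**Definition (Reusable buffer).** A learner makes at most $N$ adaptively chosen queries $x$, each answered by an independent $s'\sim P(\cdot|x)$. It sees no task during this phase. Afterwards it maps tasks to policies without further queries. It is *$(\varepsilon,\delta)$-sound for $m$ constraints* if, on every linear MDP with features $\phi$, with probability at least $1-\delta$, its output is correct for all tasks with at most $m$ constraints.

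We normalize by $H$: put $J_r^\pi=V_r^\pi(\rho)/H$, $J_r^*=\max_\pi J_r^\pi$, $\bar b_i=b_i/H$ and $\bar\zeta=\zeta/H$. Then $J_r^\pi=\mathbb E_{q^\pi}r$, where $q^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$ is the *occupancy measure*. The letter $\alpha$ denotes a normalized accuracy. Action-value functions are also normalized, so $Q_r^*\in\mathcal L$, and $Q_r^\pi\in\mathcal L$ for stationary $\pi$. The notation $\tilde O$ hides logarithms of $d,H,1/\varepsilon,1/\zeta,1/\delta$.

## 3 A Generic Framework for Planning from a Reusable Buffer

Fix a finite class $\Pi$ of stationary policies before sampling. Call $\Pi$ *$\alpha$-complete* if, for every $r\in\mathcal L$ and every $\rho$, some $\pi\in\Pi$ has $J_r^\pi\ge J_r^*-\alpha$. We use two oracles, both computed from the buffer.

**MDP-Solver with accuracy $\alpha$.** For every $r\in\mathcal L$ and $\rho$, it returns $\pi\in\Pi$ and a number $g$ with $J_r^*-\alpha\le g\le J_r^\pi$.

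**PolicyEvaluation with accuracy $\alpha$.** For every $\pi\in\Pi$, $r\in\mathcal L$ and $\rho$, it returns $\hat J_r^\pi$ with $|\hat J_r^\pi-J_r^\pi|\le\alpha$.

**Theorem 1.** *Let $\alpha=\varepsilon/H\le1$. A correct mixture of policies in $\Pi$ can be computed for every task in each of the following cases.*

1. *Relaxed feasibility, any $m$: $\Pi$ is $\alpha/3$-complete and the evaluator has accuracy $\alpha/3$.*
2. *Strict feasibility, any $m$: $\Pi$ is $\alpha\bar\zeta/6$-complete and the evaluator has accuracy $\alpha\bar\zeta/6$.*
3. *Strict feasibility, $m=1$: the solver has accuracy $\alpha\bar\zeta/10$ and the evaluator has accuracy $\alpha/20$.*

The proof is in Appendix A. Parts 1 and 2 are standard duality and tightening arguments. Part 3 uses the identity $J_c=(J_{r+\lambda c}-J_r)/\lambda$. When the multiplier $\lambda$ is large, the constraint value must be known precisely, but the evaluator's error in $J_r$ is then divided by $\lambda$.

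## 4 Instantiating the Framework for Linear Constrained MDPs

The upper bounds of this section are proved in Appendix B.

### 4.1 Designs and Covers

By the theorem of Kiefer and Wolfowitz (1960), a bounded set spanning a $k$-dimensional space carries a finitely supported distribution whose second-moment matrix $G$ satisfies $u^\top G^{-1}u\le2k$ on the set. (Their theorem gives $k$ on the closure, and we perturb the support into the set.) We call such a distribution a *design*.

Fix a design $\tilde\rho$ for the features and change coordinates so that $G=I$. Then
$$\|\phi(x)\|_2^2\le2d,\qquad \|w\|_2\le\sup_x|\langle\phi(x),w\rangle|. \tag{1}$$
Hence $\mathcal L$ has a $\tau$-net $\mathcal N_\tau\subset\mathcal L$ in the supremum norm. There is also a set $\mathcal X_\tau$ of pairs whose features form a Euclidean $\tau$-net of all features. Both have size at most $(1+2\sqrt{2d}/\tau)^d$. Let $\pi_Q$ be greedy for $Q$, let $V_Q(s)=\max_aQ(s,a)$, and put
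$$\Pi_\alpha=\{\pi_Q:Q\in\mathcal N_{\alpha/(8H)}\}.$$
For functions $Q$ on pairs and $V$ on states, define the residual and the noise level
$$e=\frac rH+\gamma PV-Q=\frac{r-Q}{H}+\gamma(PV-Q),\qquad \sigma^2=P(V^2)-2Q\,PV+Q^2. \tag{2}$$
Thus $\sigma^2(x)=\mathbb E_{s'\sim P(\cdot|x)}(V(s')-Q(x))^2$. We write $e_Q$ and $\sigma_Q^2$ when $V=V_Q$.

### 4.2 Instantiating the MDP-Solver: A Coreset of Distributions

Which pairs have low noise depends on the reward. However, an optimal value function is nearly a supermartingale under every policy. Its noise level therefore averages to $O(1/H)$ under every occupancy measure, by a variant of the total variance bound of Azar et al. (2013). So we build the coreset from *distributions* that have low average noise for all rewards at once. Designs over the expected features of policies were used for exploration by Qiao and Wang (2022). Here the design serves to reduce noise.

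**Algorithm 1** (accuracy $\alpha$, with $\tau=\alpha/(8H)$).

1. Draw $T_1$ samples $Y\sim\tilde\rho$, $S\sim P(\cdot|Y)$. Set $\hat Pf(x)=\phi(x)^\top T_1^{-1}\sum\phi(Y)f(S)$. Define $\hat\sigma_Q^2$ by (2) with $\hat P$ in place of $P$.
2. Let $\mathcal N'=\{Q\in\mathcal N_\tau:\|\hat PV_Q-Q\|_\infty\le3/H\}$. Let $\mathcal D$ be the set of distributions $q$ on pairs with $\mathbb E_q\hat\sigma^2_Q\le12/H$ for all $Q\in\mathcal N'$.
3. Take a design for $\{\mathbb E_q\phi:q\in\mathcal D\}$ in its span. Let $U(q)$ be $\mathbb E_q\phi$ in coordinates where this design has identity matrix.
4. Draw $T_2$ samples $q\sim$ design, $X\sim q$, $S\sim P(\cdot|X)$. For $q'\in\mathcal D$, set
$$\hat\Gamma_Q(q')=U(q')^\top T_2^{-1}\sum U(q)\,(V_Q(S)-Q(X)).$$
5. Given $r$ and $\rho$, choose $Q\in\mathcal N'$ with $|\mathbb E_q(r-Q)/H+\gamma\hat\Gamma_Q(q)|\le3\tau$ for all $q\in\mathcal D$. Return $\pi_Q$ and $g=\mathbb E_\rho V_Q-\alpha/2$.

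**Lemma 2.** *For $\alpha\in(0,1]$, the class $\Pi_\alpha$ is $\alpha$-complete. With $T_1=\tilde O(d^2H^2)$ and $T_2=\tilde O(d^2H/\alpha^2)$, Algorithm 1 is an MDP-Solver for $\Pi_\alpha$ with accuracy $\alpha$, with probability at least $1-\delta$.*

### 4.3 Instantiating the PolicyEvaluation Oracle: Next-State-Weighted Least Squares

The value function of a fixed policy need not be a supermartingale under other policies, so evaluation needs a different idea. A *test* is a pair $x_i$ together with a function $f_i:\mathcal S\to[-1,1]$. Given $n$ tests, write
$$\phi_i=\phi(x_i),\qquad m_i=Pf_i(x_i),\qquad v_i=P(f_i^2)(x_i)+1/H.$$
We want to estimate every $m_i$ with error small relative to $v_i$.

Our regression weights depend on the observed next state, as in multiple importance sampling (Veach and Guibas, 1995). This introduces no bias, because the kernel is linear separately at each next state. Exponential weights then direct the sampling towards tests whose estimates have been noisy.

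**Algorithm 2** (with $L=2d\sqrt H$, $\eta=1/(20L)$ and $p_1$ uniform on the tests). For $t=1,\dots,T$:

1. Define $B_t(s)=H^{-1/2}I+\sum_ip_t(i)f_i(s)^2\phi_i\phi_i^\top$.
2. Draw $j\sim p_t$ and $S\sim P(\cdot|x_j)$. Draw $Y\sim\tilde\rho$ and $S'\sim P(\cdot|Y)$.
3. For each $i$, set $u_i=f_j(S)^2\,\phi_i^\top B_t(S)^{-1}\phi_j$ and $u_i'=H^{-1/2}\phi_i^\top B_t(S')^{-1}\phi(Y)$. Define
$$Z_{t,i}(f)=u_if(S)+u_i'f(S'),\qquad M_{t,i}=u_i^2f_i(S)^2+u_i'^2f_i(S')^2.$$
4. Set $G_{t,i}=M_{t,i}/L-2Z_{t,i}(f_i^2)$ and $p_{t+1}(i)\propto p_t(i)e^{\eta G_{t,i}}$.

Return $\hat m_i=T^{-1}\sum_tZ_{t,i}(f_i)$ and $\hat v_i=T^{-1}\sum_tZ_{t,i}(f_i^2)+1/H$.

**Lemma 3.** *Let $\beta\in(0,1/2]$ and $T\ge128\,dH^{3/2}\log(5n/\delta)/\beta^2$. With probability at least $1-\delta$, all tests satisfy $|\hat m_i-m_i|\le\beta v_i$ and $|\hat v_i-v_i|\le\beta v_i$.*

Taking temporal differences as the tests gives the evaluator.

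**Lemma 4.** *Let $\Pi$ be a finite class of stationary policies and $\alpha\in(0,1]$. A buffer of size $\tilde O\big(d(d+\log|\Pi|)H^{3/2}/\alpha^2\big)$ yields a PolicyEvaluation oracle with accuracy $\alpha$, with probability at least $1-\delta$.*

### 4.4 Putting Everything Together

**Theorem 5 (Upper bounds).** *Let $\varepsilon\in(0,\sqrt H]$ and $\delta\in(0,1)$. Under Assumption 1, there are $(\varepsilon,\delta)$-sound learners with the following buffer sizes.*

1. *No constraints: $\tilde O(d^2H^3/\varepsilon^2)$.*
2. *Relaxed feasibility, any $m\ge1$: $\tilde O(d^2H^{7/2}/\varepsilon^2)$.*
3. *Strict feasibility, $m=1$: $\tilde O\big(d^2H^{7/2}/\varepsilon^2+d^2H^5/(\varepsilon^2\zeta^2)\big)$.*
4. *Strict feasibility, any $m\ge2$: $\tilde O\big(d^2H^{11/2}/(\varepsilon^2\zeta^2)\big)$.*

*Bounds 2 and 4 hold for all $\varepsilon\in(0,H]$.*

### 4.5 Lower Bound

**Theorem 6 (Lower bounds).** *There are universal constants $c_0,c_1>0$ with the following property. Let $H\ge100$, $d\ge70\ln H$, $\varepsilon\le c_0\sqrt H$, $\zeta\le H/10$ and $\delta\le1/8$. In each setting of Theorem 5, there is a feature map of dimension at most $d$ for which every $(\varepsilon,\delta)$-sound learner needs a buffer of size at least $c_1$ times the expression inside $\tilde O$.*

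The proof is in Appendix C. Row 1 is known (Weisz et al., 2022), and so is the second term of row 3 for small $\varepsilon$ and $\zeta$ (Liu et al., 2025). We use the hypercube perturbation of the first paper and the safe-state reduction of the second. The construction that produces the extra $\sqrt H$ is new.

That construction has $K\approx\sqrt H$ kinds of action and $K$ kinds of *offer* to leave the system. Action $v$ produces offer $v$ with probability about $1/H$, and each other offer with probability about $1/K$. Task $v$ rewards using only action $v$ and offer $v$, and it constrains the probability of leaving. To solve it, the planner must know the small rate of offer $v$.

A query of action $v$ carries information of order $H$ about this rate. Any other query carries information of order $K$. Since $v$ is unknown during sampling, the average information per query is $H/K+K\approx\sqrt H$, where a learner who knew the task would get $H$.

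### 4.6 Discussion

**Where the difficulty lies.** The changing Lagrange multiplier is not the obstacle, since Lemma 2 handles all multipliers at the rate $H^3$. Lagrangian values locate the supporting hyperplanes of the set of achievable values. Meeting a constraint also requires knowing where a policy lies *along* such a hyperplane, and this costs $H^{7/2}$. By Theorems 1 and 6, the horizon dependence in Lemma 4 is optimal.

**Guarantees for one task at a time.** The exponent $7/2$ does not come from demanding success on all tasks simultaneously. Remark 13 proves a bound $\Omega(H^{7/2}/\varepsilon^2)$, with $d=O(\log H)$, for learners that need only succeed on each fixed task. It applies to every instantiation of the framework of Liu et al. (2025) whose data collection ignores the task.

**Comparing with reward-free reductions.** Rows 1 and 2 show that a reduction such as that of Miryoosefi and Jin (2022) cannot both preserve the sample complexity and avoid sampling after the task is revealed.

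**Comparing with tabular problems.** With one-hot features, sampling each pair $O(H\log(n/\delta)/\beta^2)$ times gives the conclusion of Lemma 3 by Bernstein's inequality. The factor $\sqrt H$ then disappears from all our upper bounds. The separation is caused by function approximation.

## 5 Conclusion

We determined the size of a reusable buffer for linear CMDPs, for every number of constraints and both notions of feasibility. The results are statistical: our algorithms enumerate covers of size $e^{\tilde O(d)}$, and efficient versions remain open. We also leave open the exact rates for $\varepsilon\gg\sqrt H$ and for $d\ll\log H$.

## References

- E. Altman. *Constrained Markov Decision Processes.* 1999.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
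- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- T. Kitamura et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: theory and practice. ICML, 2023.
- C. Liu, Y. Li, L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
- X. Liu, L. F. Yang, S. Vaswani. Sample complexity bounds for linear constrained MDPs with a generative model. arXiv:2507.02089, 2025.
- S. Miryoosefi, C. Jin. A simple reward-free approach to constrained reinforcement learning. ICML, 2022.
- D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701, 2022.
- S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.
- E. Veach, L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.
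- A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du, K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML, 2022.
- G. Weisz, A. György, T. Kozuno, C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022.

## A Proof of Theorem 1

**Part 1.** Put $\alpha'=\alpha/3$, $r_0=r$ and $r_i=c_i$. For a probability vector $\lambda$ on $\{0,\dots,m\}$, the reward $\sum_i\lambda_ir_i$ lies in $\mathcal L$. By completeness, some $\pi\in\Pi$ has $\sum_i\lambda_i(J_{r_i}^\pi-J_{r_i}^{\pi^*})\ge-\alpha'$. By the minimax theorem, one mixture of $\Pi$ has $J_{r_i}\ge J_{r_i}^{\pi^*}-\alpha'$ for all $i$.

Extend $\hat J$ linearly to mixtures. Return the mixture that maximizes $\hat J_r$ subject to $\hat J_{c_i}\ge\bar b_i-2\alpha'$ for all $i$. The mixture found above is feasible for this program. So the output has $J_r\ge J_r^{\pi^*}-3\alpha'$ and $J_{c_i}\ge\bar b_i-3\alpha'$.

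**Part 2.** Let $\tilde\pi$ follow a policy attaining the Slater constant with probability $\alpha/2$, and $\pi^*$ otherwise. Then
$$J_r^{\tilde\pi}\ge J_r^{\pi^*}-\alpha/2,\qquad J^{\tilde\pi}_{c_i}\ge\bar b_i+\alpha\bar\zeta/2. \tag{3}$$
Apply Part 1 with accuracy $\alpha\bar\zeta/2$ and thresholds $\bar b_i+\alpha\bar\zeta/2$. The output meets the original constraints and loses at most $\alpha/2+\alpha\bar\zeta/2\le\alpha$ in reward.

**Part 3.** Put $\alpha_1=\alpha\bar\zeta/10$ and $\alpha_2=\alpha/20$. For $\lambda\ge0$, let $(\pi_\lambda,g_\lambda)$ be the solver's output for $(r+\lambda c)/(1+\lambda)$. Define $R_\lambda=\hat J_r^{\pi_\lambda}$ and
$$C_\lambda=\begin{cases}\hat J_c^{\pi_\lambda}-\alpha_2,&\lambda\le1,\\ \big((1+\lambda)g_\lambda-R_\lambda-\alpha_2\big)/\lambda,&\lambda>1.\end{cases}$$
We have $(1+\lambda)g_\lambda\le J_r^{\pi_\lambda}+\lambda J_c^{\pi_\lambda}$. In both cases it follows that $C_\lambda\le J_c^{\pi_\lambda}$ and $R_\lambda+\lambda C_\lambda\ge(1+\lambda)g_\lambda-3\alpha_2$. Comparing $g_\lambda$ with the value of $\tilde\pi$ gives
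$$R_\lambda+\lambda C_\lambda\ge z_1+\lambda z_2,\qquad\text{where } z=\big(J_r^{\tilde\pi}-\alpha_1-3\alpha_2,\ J_c^{\tilde\pi}-\alpha_1\big).$$

The closed convex hull of the points $(R_\lambda,C_\lambda)$ is compact. It contains a point that dominates $z$ coordinatewise. Otherwise a nonnegative direction would separate $z$ strictly from the hull. By compactness we could take this direction to be $(1,\lambda)$, contradicting the last display.

By (3), $z_1\ge J_r^{\pi^*}-3\alpha/4$ and $z_2>\bar b$. Among finite mixtures of the $\pi_\lambda$ whose average $C_\lambda$ is at least $\bar b$, return one whose average $R_\lambda$ is within $\alpha/10$ of the supremum. It satisfies the constraint, and it loses at most $3\alpha/4+\alpha/10+\alpha_2\le\alpha$ in reward. ∎

## B Proofs for Section 4

### B.1 Auxiliary Lemmas

**Lemma 7.** *Let $Q$ and $V$ take values in $[0,1]$, and let $q=q^\pi$. Then*
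$$J_r^\pi-\mathbb E_\rho V=H\,\mathbb E_qe-H\,\mathbb E_q[V(s)-Q(s,a)]. \tag{4}$$
*Suppose also that $V=V_Q$, or that $\pi$ is stationary and $V(s)=\sum_a\pi(a|s)Q(s,a)$. Then*
$$\mathbb E_q\sigma^2\le1/H+2\,\mathbb E_q|PV-Q|. \tag{5}$$

*Proof.* For bounded $f$, we have $\mathbb E_qf(s)=(1-\gamma)\mathbb E_\rho f+\gamma\mathbb E_qPf$. Taking $f=V$ gives (4). The same identity shows that $\mathbb E_q[Pf-f(s)]\le1/H$ when $0\le f\le1$.

Let $W=1-V$ and $R=1-Q$. Then $\sigma^2=P(W^2)-R^2-2R(PW-R)$. Moreover $\mathbb E_qR^2\ge\mathbb E_qW(s)^2$. This holds pointwise in the first case and by Jensen's inequality in the second. Taking $f=W^2$ gives (5). ∎

**Lemma 8.** *Let $U$ be a random vector of dimension at most $d$, with $\mathbb EUU^\top=I$ and $\|U\|_2^2\le2d$. Let $y_1,\dots,y_n\in[-1,1]$ be random with $\mathbb E[y_j^2|U]\le\varsigma$. Let $\hat{\mathbb E}$ average $T$ independent copies, and put $\iota=d+\log(n/\delta)$. With probability at least $1-\delta$, for all $j$ and all $u$ with $\|u\|_2^2\le2d$,*
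$$|u^\top(\hat{\mathbb E}-\mathbb E)[Uy_j]|=O\big(\sqrt{\varsigma d\iota/T}+d\iota/T\big).$$

*Proof.* For a unit vector $z$, the variable $z^\top Uy_j$ is bounded by $\sqrt{2d}$ and has second moment at most $\varsigma$. Apply Bernstein's inequality, with a union bound over $j$ and over a $1/2$-net of the sphere of size at most $5^d$. This bounds the Euclidean norm of the error. Multiply by $\sqrt{2d}$. ∎

### B.2 Proof of Lemma 2

Given $r$, let $Q^\circ\in\mathcal N_\tau$ be within $\tau$ of $Q_r^*$. The Bellman equation gives
$$\|e_{Q^\circ}\|_\infty\le2\tau,\qquad\|PV_{Q^\circ}-Q^\circ\|_\infty\le1/H+2\tau\le2/H.$$
By (4), every $Q\in\mathcal L$ and every policy $\pi$ satisfy
$$J_r^\pi\le\mathbb E_\rho V_Q+H\,\mathbb E_{q^\pi}e_Q,\quad\text{with equality for }\pi=\pi_Q. \tag{6}$$
So $\pi_{Q^\circ}$ loses at most $4H\tau\le\alpha$, which proves completeness.

Apply Lemma 8 to step 1 with $\varsigma=1$. With probability $1-\delta/2$, we have $\|\hat Pf-Pf\|_\infty\le1/H$ for all $f\in\{V_Q,V_Q^2:Q\in\mathcal N_\tau\}$. Condition on this event. It has three consequences.

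- The function $Q^\circ$ lies in $\mathcal N'$, whatever $r$ is.
- Every $Q\in\mathcal N'$ has $\|PV_Q-Q\|_\infty\le4/H$. By (5), $\mathbb E_q\sigma_Q^2\le9/H$ for every occupancy measure $q$.
- We have $\|\hat\sigma_Q^2-\sigma_Q^2\|_\infty\le3/H$. So $\mathcal D$ contains all occupancy measures, and $\mathbb E_q\sigma_Q^2\le15/H$ for all $q\in\mathcal D$ and $Q\in\mathcal N'$.

In step 4, given $q$, the response $V_Q(S)-Q(X)$ has second moment at most $15/H$. Its mean $\mathbb E_q[PV_Q-Q]$ is a linear function of $U(q)$. Hence $\hat\Gamma_Q(q')$ is unbiased for $\mathbb E_{q'}[PV_Q-Q]$. Apply Lemma 8 with $\varsigma=15/H$ and $T_2=\tilde O(d^2H/\alpha^2)$. With probability $1-\delta/2$, the error is at most $\tau$ for all $Q\in\mathcal N'$ and $q'\in\mathcal D$.

Neither event involves $r$ or $\rho$. On both, $Q^\circ$ passes the test in step 5. Any $Q$ that passes has $|\mathbb E_qe_Q|\le4\tau=\alpha/(2H)$ for all occupancy measures $q$. Now (6) gives $J_r^*-\alpha\le\mathbb E_\rho V_Q-\alpha/2\le J_r^{\pi_Q}$. ∎

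### B.3 Proof of Lemma 3

Let $\iota=\log(5n/\delta)$, and let $\mathbb E_t$ be the expectation given the earlier rounds. Within a round we drop the index $t$.

**Step 1: unbiasedness.** Since $P(s|x)=\phi(x)^\top\mu(s)$ and $\mathbb E\phi(Y)\phi(Y)^\top=I$, every bounded $f$ satisfies
$$\mathbb E_tZ_i(f)=\sum_sf(s)\,\phi_i^\top B(s)^{-1}\Big[\sum_jp(j)f_j(s)^2\phi_j\phi_j^\top+H^{-1/2}I\Big]\mu(s)=Pf(x_i).$$

**Step 2: the noise is small on average over tests.** By (1) and $B^{-1}\preceq\sqrt H\,I$, we have $|\phi(x)^\top B^{-1}\phi(x')|\le L$ for all $x,x'$. Thus $|u_i|,|u_i'|\le L$. Whenever $|f|\le|f_i|$, it follows that
$$M_i\le2L^2,\qquad Z_i(f)^2\le2M_i,\qquad|Z_i(f)|\le2L. \tag{7}$$
Using $\sum_ip(i)f_i(s)^2\phi_i\phi_i^\top\preceq B(s)$, we get
$$\sum_ip(i)M_i\le f_j(S)^4\,\phi_j^\top B(S)^{-1}\phi_j+\frac{\phi(Y)^\top B(S')^{-1}\phi(Y)}H\le L\Big(f_j(S)^2+\frac1H\Big).$$
Therefore $\mathbb E_t\sum_ip(i)M_i\le L\sum_ip(i)v_i$.

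**Step 3: the noise is small for each test.** By (7), $|G_i|\le6L$ and $G_i^2\le2M_i^2/L^2+8Z_i(f_i^2)^2\le20M_i$. We use $e^y\le1+y+y^2$ for $|y|\le1$, and then Steps 1 and 2:
$$\mathbb E_t\sum_ip(i)e^{\eta G_i}\le1+2\eta\,\mathbb E_t\sum_ip(i)\Big(\frac{M_i}L-Z_i(f_i^2)\Big)\le1+\frac{2\eta}H.$$
Hence $\frac1n\sum_i\exp(\eta\sum_tG_{t,i})$ has expectation at most $e^{2\eta T/H}$. By Markov's inequality, with probability $1-\delta/5$, every $i$ has $\sum_tG_{t,i}\le2T/H+20L\iota$. Equivalently,
$$\frac1{LT}\sum_tM_{t,i}\le2\hat v_i+\frac{20L\iota}T. \tag{8}$$

**Step 4: concentration.** Let $\kappa=\beta/(8L)$ and $f\in\{\pm f_i,\pm f_i^2\}$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
$$\mathbb E_t\exp\big(\kappa Z_i(f)-\kappa^2Z_i(f)^2\big)\le\exp(\kappa Pf(x_i)).$$
Multiply over rounds and apply Markov's inequality to each of the $4n$ choices of $(i,f)$. With probability $1-4\delta/5$, by (7), both $|\hat m_i-m_i|$ and $|\hat v_i-v_i|$ are at most $\frac{2\kappa}T\sum_tM_{t,i}+\frac\iota{\kappa T}$ for all $i$.

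The choice of $T$ gives $L\iota/T\le\beta^2/(64H)$. By (8), both errors are at most
$$\frac{\beta\hat v_i}2+\frac1H\Big(\frac{5\beta^3}{64}+\frac\beta8\Big)\le\frac{\beta\hat v_i}2+\frac{\beta v_i}4.$$
Applied to $\hat v_i-v_i$, this gives $\hat v_i\le\frac32v_i$. So both errors are at most $\beta v_i$. ∎

### B.4 Proof of Lemma 4

Let $\beta=\alpha/64$ and $\tau=\beta/(2H)$. For each $(\pi,Q,x)\in\Pi\times\mathcal N_\tau\times\mathcal X_\tau$, put $V(s)=\sum_a\pi(a|s)Q(s,a)$ and take the test $(x,\,V(\cdot)-Q(x))$. Its parameters are $m(x)=(PV-Q)(x)$ and $v(x)=\sigma^2(x)+1/H$. Run Algorithm 2, which uses the stated number of queries, and condition on the event of Lemma 3.

Given $\pi$ and $r$, put $\hat e=(r-Q)/H+\gamma\hat m$. Choose $Q\in\mathcal N_\tau$ with $|\hat e|\le4\beta\hat v$ on $\mathcal X_\tau$, and return $\hat J_r^\pi=\mathbb E_\rho V$.

Such a $Q$ exists. A net point within $\tau$ of $Q_r^\pi$ has $|e|\le2\tau\le\beta v$, so $|\hat e|\le2\beta v\le4\beta\hat v$.

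The chosen $Q$ has $|e|\le4\beta\hat v+\beta v\le7\beta v$ on $\mathcal X_\tau$. The functions $e$, $Q$, $PV$ and $P(V^2)$ are linear and bounded by $1$. By (1), each changes by at most $\tau$ when a pair is replaced by its nearest net point, so $v$ changes by at most $7\tau$. Hence, at every pair,
$$|e|\le7\beta(v+7\tau)+\tau\le8\beta v.$$
Let $q=q^\pi$. Since $PV-Q=e+(PV-r)/H$, inequality (5) gives
$$\mathbb E_qv\le4/H+2\,\mathbb E_q|e|\le4/H+16\beta\,\mathbb E_qv.$$
So $\mathbb E_qv\le8/H$. The last term of (4) vanishes for this $V$. Therefore $|\hat J_r^\pi-J_r^\pi|\le H\,\mathbb E_q|e|\le64\beta=\alpha$. ∎

### B.5 Proof of Theorem 5

Let $\alpha=\varepsilon/H$. Every class used below has $\log|\Pi|=\tilde O(d)$, and $d^2H^2\le d^2H^3/\varepsilon^2$ when $\varepsilon\le\sqrt H$.

Bound 1 is Lemma 2. For bounds 2 and 4, apply Lemma 4 to $\Pi_{\alpha'}$ with accuracy $\alpha'$, where $\alpha'=\alpha/3$ and $\alpha'=\alpha\bar\zeta/6$ respectively. Then use Parts 1 and 2 of Theorem 1.

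For bound 3, take the union of two buffers, each with failure probability $\delta/2$. One comes from Lemma 2 with accuracy $\alpha\bar\zeta/10$. The other comes from Lemma 4 for $\Pi_{\alpha\bar\zeta/10}$ with accuracy $\alpha/20$. Then use Part 3 of Theorem 1. ∎

## C Lower Bound

### C.1 Hard Instance

Fix $K\in\{1,\lfloor\sqrt H\rfloor\}$, an integer $k\ge1$ and an accuracy $\alpha\le c_0/\sqrt H$. Put $\Delta=240\alpha$, and take $c_0$ small enough that $\Delta\le1/250$.

Let $h$ denote normalized Hamming distance and let $\ell=\lceil8\ln H\rceil$. Choose $\mathcal U\subset\{\pm1\}^\ell$ of size $K$ with pairwise distances at least $1/4$. A random choice works with positive probability, because each pair fails with probability at most $e^{-\ell/8}\le1/H$.

The states are a start state $o$, an *offer* $s_v$ for each $v\in\mathcal U$, and absorbing states $(i,\pm1)$ for $i\le\ell$. Let $\xi_u\in\mathbb R^{2\ell}$ be the uniform distribution on $\{(i,u_i):i\le\ell\}$. The unknown parameter is $\theta=(\theta_v)_{v\in\mathcal U}$, with $\theta_v\in\{\pm1\}^k$.

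- At $o$ and at every offer, the agent may *play* $(u,a)\in\mathcal U\times\{\pm1\}^k$. The feature is $(\xi_u,0,a)$. The next state is $s_v$ with probability
$$P_\theta(s_v|u,a)=\frac{1+\Delta\langle a,\theta_v\rangle/k}H+\frac{h(u,v)}{4K}, \tag{9}$$
and it is $o$ with the remaining probability.
- At $s_v$, the agent may instead *accept*. The feature is $(0,\xi_v,0)$, and the next state is drawn from $\xi_v$.
- At an absorbing state $z$, the feature is $(0,\mathbf 1_z,0)$.

Any other action duplicates a listed one. Both $1$ and $h(u,v)$ are linear in $\xi_u$. So Assumption 1 holds on the span of the features, which has dimension at most $4\ell+k$. For every play and every $\theta$,
$$P_\theta(o|u,a)\ge\tfrac12,\qquad P_\theta(s_u|u,a)\ge\tfrac1{2H},\qquad P_\theta(s_v|u,a)\ge\tfrac1{16K}\ \ (v\ne u). \tag{10}$$
The reciprocals of these lower bounds, summed over all offers, total at most $2H+16K^2\le18H$.

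**Tasks.** Call accepting pairs and pairs at absorbing states *exit pairs*. Let $c$ be their indicator. For $v\in\mathcal U$ and $a^\star\in\{\pm1\}^k$, define a penalty $\psi$ by

- $\psi=h(u,v)+h(a,a^\star)$ on a play $(u,a)$;
- $\psi=h(v',v)$ on accepting at $s_{v'}$;
- $\psi=\mathbf 1\{y\ne v_i\}$ at the absorbing state $(i,y)$.

Then $c$ and $r=1-(c+\psi)/2$ belong to $\mathcal L$. For $z\in[-1,1]$, put
$$\omega(z)=\frac{\gamma(1+\Delta z)}{1+\gamma(1+\Delta z)}.$$
We have $0.47\le\omega\le0.53$, $\omega(-1)\le1/2$ and $\Delta/6\le\omega'\le\Delta$. *Task $(v,a^\star)$* is to maximize $J_r$ from $o$ subject to $J_c\ge\omega(-1)$. It does not depend on $\theta$.

**Episodes.** After each state-action pair, stop the trajectory independently with probability $1-\gamma$. Call the result an *episode*. Its last pair has law $q^\pi$, and the expected number of visits to a pair $x$ is $Hq^\pi(x)$. If something happens with probability $p$ at each transition, it happens during the episode with probability $\gamma Hp/(1+\gamma Hp)$.

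In particular, playing $(v,a^\star)$ and accepting at the first visit to $s_v$ gives $J_\psi=0$ and $J_c=\omega(\langle a^\star,\theta_v\rangle/k)\ge\omega(-1)$. Mixing this policy with one that plays $(v,a^\star)$ forever attains
$$(J_r,J_c)=\big(1-\omega(-1)/2,\ \omega(-1)\big). \tag{11}$$
This is optimal because $\psi\ge0$. We say that a policy *solves* the task under $\theta$ if both its values are at least those in (11) minus $\alpha$. Such a policy satisfies
$$\omega(-1)-\alpha\le J_c\le\omega(-1)+2\alpha,\qquad J_\psi\le3\alpha. \tag{12}$$

### C.2 Learning the Parameter Is Expensive

**Lemma 9.** *Suppose an estimator makes $N$ adaptive queries and, for every $\theta$, errs on an expected fraction at most $1/4$ of the $Kk$ bits. Then $N\ge k^2HK/(160\Delta^2)$.*

*Proof.* Only plays are informative. Flipping one bit of $\theta_v$ changes the probabilities of $s_v$ and $o$ by $2\Delta/(Hk)$ each. Bound the KL divergence by the $\chi^2$ divergence and use (10). For any query, the divergence averaged over the $Kk$ possible flips is at most
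$$\frac{4\Delta^2}{H^2k^2}\cdot\frac{18H+2K}K\le\frac{80\Delta^2}{k^2HK}.$$
By the chain rule, the averaged divergence of the whole transcript is at most $D=80N\Delta^2/(k^2HK)$. By Assouad's argument with Pinsker's and Jensen's inequalities, the expected fraction of errors under uniform $\theta$ is at least $\frac12(1-\sqrt{D/2})$. So $D\ge1/2$. ∎

### C.3 Correct Policies Reveal the Parameter

A history-dependent policy could try to correct for its ignorance of $\theta$ while it runs. The next two lemmas rule this out.

Fix $(v,a^\star)$ and add the following marks to an episode, hidden from the policy. Mark each transition into $s_v$ as *regular* or *extra*, in proportion to the two summands of (9). At each transition from an exit pair, toss a coin with success probability $p^\star=(1+\Delta\langle a^\star,\theta_v\rangle/k)/H$, and mark a success as regular. Let $\mathbb P_\theta$ be the law of the marked episode.

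**Lemma 10.** *For every policy, all $\theta,\theta'$ and every event $F$, we have $|\sqrt{\mathbb P_\theta(F)}-\sqrt{\mathbb P_{\theta'}(F)}|\le10\Delta$. The total variation distance between the two laws is also at most $10\Delta$.*

*Proof.* Consider a play. The probabilities of a regular transition and of each offer other than $s_v$ change by at most $2\Delta/H$. The probability of an extra transition does not change, and that of $o$ changes by at most $2K\Delta/H$. A regular transition has probability at least $1/(2H)$. By (10), the $\chi^2$ divergence is at most
$$\frac{4\Delta^2}{H^2}\,(2H+18H+2K^2)\le\frac{88\Delta^2}H.$$
The same bound holds for a coin. An episode has fewer than $H$ transitions on average, so its KL divergence is at most $88\Delta^2$. The KL divergence dominates both $\sum(\sqrt p-\sqrt{p'})^2$ and the squared total variation distance. ∎

**Lemma 11.** *Let $K=\lfloor\sqrt H\rfloor$. If one policy solves task $(v,a^\star)$ under both $\theta$ and $\theta'$, then $|\langle a^\star,\theta_v-\theta_v'\rangle|\le k/4$.*

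*Proof.* Put $z=\langle a^\star,\theta_v\rangle/k$, and define $z'$ likewise. Let $E$ be the event that the agent accepts during the episode, so $\mathbb P_\theta(E)=J_c$. Let $R$ be the event that some transition is regular.

At a play $(u,a)$, the probability of a regular transition is within $2\Delta h(a,a^\star)/H$ of $p^\star$. At an exit pair it equals $p^\star$. Couple the regular marks with independent coins of bias $p^\star$, and sum the probabilities of disagreement. By (12),
$$|\mathbb P_\theta(R)-\omega(z)|\le2\Delta J_\psi\le\alpha. \tag{13}$$

On $E\setminus R$, either the agent accepts an offer other than $s_v$, or an extra transition occurs. The first has probability at most $4$ times the part of $J_\psi$ due to exit pairs. The second has probability at most $H/(4K)$ times the part due to plays. Both factors are at most $K$. So $\mathbb P_\theta(E\setminus R)\le3K\alpha$.

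Now use the identity
$$\mathbb P_\theta(R)=\mathbb P_\theta(E)+\mathbb P_\theta(R\setminus E)-\mathbb P_\theta(E\setminus R). \tag{14}$$
With (12) and (13), it gives $\mathbb P_\theta(R\setminus E)\le2\Delta+2\alpha+3K\alpha$. Hence both $E\setminus R$ and $R\setminus E$ have probability at most $\nu:=2\Delta+4K\alpha$. The same holds under $\theta'$. By Lemma 10, the probability of each of these events changes by at most $20\Delta\sqrt\nu$ between $\theta$ and $\theta'$.

By (12), the probability of $E$ changes by at most $3\alpha$. Subtract the two versions of (14) and use (13):
$$\frac\Delta6|z-z'|\le|\omega(z)-\omega(z')|\le5\alpha+40\Delta\sqrt\nu.$$
So $|z-z'|\le1/8+240\sqrt\nu$. Since $\nu\le52c_0$, this is at most $1/4$ for small $c_0$. ∎

**Lemma 12.** *Let $K=1$. Then $J_c^*=\omega(1)$. If one policy has $J_c\ge\omega(1)-\alpha$ under both $\theta$ and $\theta'$, then $h(\theta,\theta')\le1/8$.*

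*Proof.* Let $q_\theta(a)$ be the occupancy of plays that use $a$. These sum to $1-J_c$. The probability of accepting is at most the expected number of offers, so
$$J_c\le\gamma\sum_aq_\theta(a)\big(1+\Delta-2\Delta h(a,\theta)\big).$$
Rearranging gives $J_c\le\omega(1)-0.9\Delta\sum_aq_\theta(a)h(a,\theta)$. Playing $a=\theta$ and accepting the first offer attains $\omega(1)$.

For a policy as in the statement, $\sum_aq_\theta(a)h(a,\theta)\le1/200$, and likewise under $\theta'$. The triangle inequality and Lemma 10 give $(1-J_c)\,h(\theta,\theta')\le1/100+10\Delta\le1/20$. Since $1-J_c\ge0.47$, the claim follows. ∎

### C.4 Proof of Theorem 6

Take $k=\lfloor d/2\rfloor$. Then $4\ell+k+1\le d$.

**Rows 1 and 2.** Let $\alpha=\varepsilon/H$. For row 1, take $K=1$ and the single task of maximizing $J_c$. For row 2, take $K=\lfloor\sqrt H\rfloor$ and all tasks $(v,a^\star)$. Given the learner's outputs, let $\hat\theta$ be any parameter under which they are all correct. If there is none, choose $\hat\theta$ arbitrarily.

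When the learner succeeds, its outputs are correct under both $\theta$ and $\hat\theta$. Apply Lemma 12, or Lemma 11 with $a^\star=\theta_v$ for each $v$. In either case, $\hat\theta$ errs on at most a fraction $1/8$ of the bits. The expected fraction of errors is thus at most $1/8+\delta\le1/4$, and Lemma 9 gives
$$N=\Omega(d^2HK/\alpha^2). \tag{15}$$
This proves both rows.

**Row 3, first term.** In row 2, each play produces some offer with probability at least $1/32$. Accepting the first offer gives $J_c\ge3/4$. So these tasks have Slater constant at least $H/4$, and the bound of row 2 also applies under strict feasibility.

**Row 3, second term, and row 4.** The proof of (15) used only that the output policies come within $\alpha$ of certain targets $t_i\le0.8$ for certain rewards $g_i$. The targets are attainable and do not depend on $\theta$. For $K=1$ there is one target, $\omega(1)$ for $c$. For $K=\lfloor\sqrt H\rfloor$ each task has the two targets in (11).

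Add a new start state that copies $o$ and has one more action, which leads to a new absorbing *safe* state. This action and the safe state share one new feature coordinate. Queries to the new MDP can be simulated with queries to the old one. Define a task as follows.

- The objective is $1$ on the old features and $0$ on the new one.
- Constraint $i$ has reward $g_i$ on the old features and $t_i+2\bar\zeta\le1$ on the new one.
- Its normalized threshold is $t_i+\bar\zeta$.

The safe action shows that the Slater constant is at least $\zeta$.

Any policy takes the safe action with some probability $1-p$, and otherwise follows a policy $\pi'$ of the old MDP. Neither $p$ nor $\pi'$ depends on $\theta$. Its normalized objective is $p$, and constraint $i$ reads
$$p\,(J_{g_i}^{\pi'}-t_i)\ge(2p-1)\bar\zeta.$$
The value $p=1/2$ is feasible. So a correct output has $p\ge1/2-\varepsilon/H\ge1/4$, and therefore $J^{\pi'}_{g_i}\ge t_i-8\bar\zeta\varepsilon/H$ for all $i$.

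Thus (15) holds for the instance built with $\alpha=8\varepsilon\zeta/H^2\le c_0/\sqrt H$. Taking $K=1$ gives $\Omega(d^2H^5/(\varepsilon^2\zeta^2))$ with one constraint. The larger of this bound and the first term is at least half their sum, which proves row 3. Taking $K=\lfloor\sqrt H\rfloor$ gives $\Omega(d^2H^{11/2}/(\varepsilon^2\zeta^2))$ with two constraints, which proves row 4. ∎

**Remark 13 (One task at a time).** Take $k=1$ and $K=\lfloor\sqrt H\rfloor$, so the dimension is $O(\log H)$. Suppose the learner solves each fixed task $(v,1)$ with probability at least $3/4$. By Lemma 11, all parameters under which a given policy solves $(v,1)$ have the same bit $\theta_v$. So each bit can be recovered with probability at least $3/4$, and Lemma 9 gives $N=\Omega(H^{7/2}/\varepsilon^2)$.
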